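# How the hard-sphere lattice gas on a random graph approaches close packing for connectivities $c\le e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal vertex covers of a random graph correspond to the densest packings of a hard-sphere lattice gas. We determine how fast the equilibrium density reaches its close-packing value as the chemical potential $\mu$ grows, for every connectivity $c\le e$, with the thermodynamic limit taken first. The missing density is of order $e^{-\mu}$ only up to an explicit point $c_*\simeq1.346$. For $c_*<c<e$ it is of order $\mu^{-5/2}e^{-\theta(c)\mu}$, where $\theta$ falls continuously from one to zero. At $c=e$ it is of order $\mu^{-3}$, and the entropy of nearly minimal covers has a singularity with exponent $2/3$. We also obtain the amplitudes, in terms of the field distribution of the non-backbone vertices, and the scaling function for $c\uparrow e$. All results are proved.

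## 1 Introduction

Statistical mechanics usually treats an optimization problem by introducing a temperature and then sending it to zero. For vertex covers of random graphs this was done by Weigt and Hartmann [1]. They regard the uncovered vertices as hard spheres and recover the minimal covers at infinite chemical potential $\mu$. Their solution describes the size and entropy of these covers, and their backbone, the set of vertices whose state is the same in all of them. It breaks down at connectivity $c=e$.

We ask how this limit is approached. Equivalently, how much entropy is gained by allowing a cover to be slightly larger than minimal?

There is an obvious guess. Removing a particle costs a factor $e^{-\mu}$, so the missing density should be proportional to $e^{-\mu}$. We show that this is true exactly for $c\le c_*\simeq1.346$. The point $c_*$ differs from the percolation threshold of the graph and from the threshold $1.434$ found in [1] for the non-backbone subgraph. Beyond $c_*$, rare very large values of the subleading fields of [1] compensate the cost of a particle. This gives a continuously varying exponent, as is typical of rare-region effects [10]. At $c=e$ the decay becomes a power law, although the particle number is an integer.

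Section 2 introduces the model and earlier work, and Section 3 states the results. Section 4 compares the cavity equations at finite and infinite $\mu$. Section 5 treats $c<e$, and Section 6 treats the critical point. Three technical proofs follow the conclusion as appendices.

## 2 The model

### 2.1 Vertex covers and the lattice gas

Throughout, $0<c\le e$ and $\mu>0$. We write

$$We^W=c,\qquad \lambda=W^2,\qquad \varepsilon=1-\lambda,\qquad g(x)=\ln(1+e^x),\qquad \sigma=g'.$$

Thus $c=e$ corresponds to $\lambda=1$, and $\varepsilon\sim1-c/e$ as $c\uparrow e$.

Vertex covers are the complements of independent sets. On the random graph $G_{N,c/N}$, let $\Xi=\sum_Ie^{\mu|I|}$, summed over independent sets $I$. The pressure and the density are

$$p(c,\mu)=\lim_{N\to\infty}N^{-1}\mathbb E\ln\Xi,\qquad \nu=\partial_\mu p .$$

Both exist by Proposition 4 below.

### 2.2 Known results

The leaf-removal analysis of Karp and Sipser [2] (see also [3]) shows that, for $c\le e$, the largest independent set has limiting density

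$$\nu_\infty=1-x_c(c)=\frac{W+\lambda/2}{c}.$$

Our object is the missing density $\delta=\nu_\infty-\nu$. The pressure is convex in $\mu$, and $0\le p-\mu\nu_\infty\le\ln2$. Hence $p-\mu\nu_\infty$ decreases to a limit $s_0(c)$. The function

$$\Delta(c,\mu)=p-\mu\nu_\infty-s_0$$

is convex in $\mu$, with $\delta=-\partial_\mu\Delta$. This gives the elementary bound $\delta\le\mu^{-1}\ln2$.

The pressure is known to exist at all connectivities [4]. The cavity equation at finite $\mu$ has been solved numerically in [5, 6], and in [5] its solution was found numerically to be locally stable for $c<e$. Like [1], these papers also derive equations for the fields at $\mu=\infty$. We know of no earlier determination, rigorous or heuristic, of the rates obtained below.

### 2.3 The field of a non-backbone vertex

For a finite measure $\alpha$ on $(0,\infty)$, let $\mathrm{CP}(\alpha)$ be the sum of the points of a Poisson process of intensity $\alpha$. Put

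$$\|\alpha-\beta\|=\int_0^\infty|\alpha(x,\infty)-\beta(x,\infty)|\,dx .$$

For random variables, $\|X-X'\|$ denotes the $L^1$ Wasserstein distance between their *laws*. Coupling the points gives $\|\mathrm{CP}(\alpha)-\mathrm{CP}(\beta)\|\le\|\alpha-\beta\|$. We write $A\lesssim B$ for $A=O(B)$.

For a symmetric random variable $\zeta$, let $\mathcal T\zeta$ be the difference of two independent copies of $\mathrm{CP}(\lambda\operatorname{law}g(\zeta))$. The equation in [1] for the distribution $\rho^{(0)}$ of non-backbone fields says that it is a fixed point of $\mathcal T$.

This is also the cavity equation of random 2-SAT at clause density $\lambda$ [7]. For $\lambda<1$, existence and uniqueness of its solution were established in [8], and the atoms were determined in [9]. We need a statement that is uniform up to $\lambda=1$. It is proved in Appendix B.

**Lemma 1.** *For $0<\lambda\le1$, the map $\mathcal T$ has exactly one symmetric fixed point $z$, whose law is continuous in $\lambda$. If $\zeta$ is symmetric and $f$ is Lipschitz with $|f'(x)|\le(1+x^2)^{-1}$, then*

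$$|\mathbb Ef(\mathcal T^n\zeta)-\mathbb Ef(z)|\lesssim n^{-1/3}$$

*with an absolute constant. For integrable symmetric variables, $\|\mathcal T\zeta-\mathcal T\zeta'\|\le\lambda\|\zeta-\zeta'\|$. In particular $z$ is integrable if $\lambda<1$.*

Write $z=S-S'$, with $S,S'$ independent copies of $\mathrm{CP}(\lambda\operatorname{law}g(z))$. Define

$$M(t)=\mathbb Ee^{tz},\qquad \theta(c)=\sup\{t:M(t)<\infty\},$$

$$J(t)=\mathbb E\big[(e^{tg(z)}-1)(1-e^{-tg(-z)})\big],\qquad C(\lambda)=\mathbb E[g(z)g(-z)],\qquad \gamma=\sqrt{2C(1)} .$$

Symmetry and the relation $g(x)-g(-x)=x$ give

$$\mathbb E\big[e^{tg(z)}+e^{-tg(z)}-2\big]=M(t)-1+J(t),\qquad \mathbb Eg(z)^2=\tfrac12\mathbb Ez^2+C. \tag{1}$$

These two identities hold for any symmetric variable in place of $z$. For $z$ itself they imply

$$M(t)=\exp\{\lambda(M(t)-1+J(t))\} \tag{2}$$

for every complex $t$ with $M(\operatorname{Re}t)<\infty$.

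## 3 Results

Let $\lambda_*\simeq0.4639$ be the root in $(0,1)$ of $\ln\lambda=\lambda/2-1$, and put

$$c_*=\sqrt{\lambda_*}\,e^{\sqrt{\lambda_*}}\simeq1.346 .$$

**Theorem 2.** *Fix $c\le e$ and let $\mu\to\infty$.*

*(a) If $c\le c_*$, and $\tau\in(0,1]$ solves $\tau e^{-\tau}=\lambda e^{-\lambda/2}$, then*

$$\delta\sim\left[\frac Wc\,e^\tau\Big(1-\frac\tau2\Big)+\frac\lambda{2c}\,\mathbb E\frac1{e^{-S}+e^{-S'}}\right]e^{-\mu}.$$

*(b) If $c_*<c<e$, then*

$$\delta\sim\sqrt{\frac\pi2}\;\frac{W\,(\lambda J'(\theta))^{3/2}\,\mathbb Ee^{\theta S}}{c\,\sin\pi\theta}\;\mu^{-5/2}e^{-\theta\mu}.$$

*The exponent $\theta$ is continuous and strictly decreasing on $[c_*,e)$. It satisfies $\theta(c_*)=1$, and $\theta\sim(1-c/e)/\gamma$ as $c\uparrow e$.*

*(c) If $c=e$, then*

$$\delta\sim\frac{\pi\gamma^3}{9e}\,\mu^{-3}.$$

Part (c) is the case $\vartheta=0$ of a scaling law. With $K_2$ the modified Bessel function, let $k_\vartheta(x)=\vartheta^2K_2(\vartheta x)/x^2$ for $\vartheta>0$, and $k_0(x)=2/x^4$.

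**Theorem 3.** *If $c=c(\mu)\le e$ and $\mu(1-c/e)\to\gamma\vartheta\in[0,\infty)$ as $\mu\to\infty$, then*

$$\mu^3\delta\longrightarrow\frac{\gamma^3}{\pi e}\sum_{n\ge1}n\int_n^\infty k_\vartheta(x)\,dx .$$

As in [1], define the entropy of covers of relative size $x=1-\nu$ by $s_{VC}(x)=p-\mu\nu$. Then $x-x_c=\delta$ and $s_{VC}(x)-s_0=\Delta+\mu\delta$. Theorem 2 therefore gives, as $x\downarrow x_c$,

$$s_{VC}(x)-s_0\sim\begin{cases}\dfrac{x-x_c}{\min(\theta,1)}\,\ln\dfrac1{x-x_c},&c<e,\\[3mm]\dfrac\gamma2\Big(\dfrac{3\pi}e\Big)^{1/3}(x-x_c)^{2/3},&c=e.\end{cases}$$

## 4 The cavity equation at finite chemical potential

### 4.1 The equation and its marked form

On the Poisson($c$) Galton–Watson tree, the effective chemical potentials obey $h=\mu-\sum_ig(h_i)$, where $i$ runs over the children. Call a vertex *marked* if none of its children is marked. Marks do not depend on $\mu$. Put

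$$b(x,x')=-\ln\big[1-(1-e^{-x})(1-e^{-x'})\big],$$

so that $b(g(h),x)=g(h)-g(h-x)$. The following tool is proved in Appendix A.

**Proposition 4.** *For $c\le e$, the tree almost surely determines the fields and the marks. The root is marked with probability $W/c$, and the joint law of its field and mark is continuous in $(c,\mu)$. With $\Pi=c\operatorname{law}g(h)$, we have $\nu=\mathbb E\sigma(h)$ and*

$$cp=\int_0^c\mathbb E_{c'}g(h)\,dc', \tag{3}$$

$$cp=\mathcal B(\Pi):=c\,\mathbb Eg(\mu-\mathrm{CP}(\Pi))+\tfrac12\iint b\,d\Pi\,d\Pi . \tag{4}$$

Let $Y$ be the sum of $g(h_i)$ over the unmarked children of the root. Split it as

$$Y=V+D,\qquad D=g(Y-\mu),\qquad V=\mu-g(\mu-Y)\in[-e^{-\mu},\mu].$$

Thus $V$ is a smooth version of $\min(Y,\mu)$, and $D$ is the overflow. Subscripts will denote independent copies.

The number of marked children is Poisson($W$) and independent of $Y$. Each of them contributes a copy of $\mu-V$ to $\sum_ig(h_i)$. Hence $\Pi=W\operatorname{law}g(\mu-Y)+\Lambda$ and $Y=\mathrm{CP}(\Lambda)$, where

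$$\Lambda=\lambda\operatorname{law}g(V_1-Y)+\Gamma,\qquad \Gamma=\sum_{k\ge2}\frac{W^{k+1}}{k!}\operatorname{law}g\Big(\sum_{j=1}^kV_j-(k-1)\mu-Y\Big). \tag{5}$$

Since $Y$ is at most $g(\mu)$ times a Poisson variable, its moments and exponential moments are continuous in $c$.

### 4.2 Comparison with the non-backbone field

Put $Z=V_1-V$, and define $M_\mu,J_\mu,C_\mu$ with $Z$ in place of $z$. Without $D$ and $\Gamma$, the variable $Z$ would be a fixed point of $\mathcal T$. We measure these two terms by

$$q=\mathbb ED+\int x\,\Gamma(dx).$$

By (5), $\|\Lambda-\lambda\operatorname{law}g(Z)\|\le q$. This gives the first of the following bounds, and Lemma 1 then gives the others for $\varepsilon>0$:

$$\|Z-\mathcal TZ\|\le4q,\qquad\|Z-z\|\le\frac{4q}\varepsilon,\qquad\|Y-S\|\le\|\Lambda-\lambda\operatorname{law}g(z)\|\le\frac{5q}\varepsilon. \tag{6}$$

**Lemma 5.** *Let $c<e$.*

*(i) There is an absolute constant $\kappa>0$ such that $e^{-\kappa\varepsilon\mu}\le\kappa\lambda^2\varepsilon^2$ implies $\lambda M_\mu(\kappa\varepsilon)<1$.*

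*(ii) If $0<t\le1$ and $\lambda M_\mu(t)\le1$, then $\mathbb Ee^{tY}\lesssim1$ and $q\lesssim e^{-t\mu}/t$. The constants depend only on a lower bound for $\lambda$.*

*Proof.* For $0<t\le1$ we have $tg(x)\le e^{tg(x)}-1\le e^{tx}$. Every argument of $g$ in $\Gamma$ is at most $V_1+V_2-\mu$. Also $\mathbb Ee^{tV}\le e^cM_\mu(t)$, because $\mathbb P(Y=0)\ge e^{-c}$. Therefore

$$\int(e^{tx}-1)\,\Gamma(dx)\lesssim e^{-t\mu}M_\mu(t)^2 .$$

Using $|Z|\le|Y_1-Y|$, $V_1-Y\le Z$ and (1), we obtain

$$\ln M_\mu(t)\le\ln\big(\mathbb Ee^{tY}\mathbb Ee^{-tY}\big)\le\lambda\big(M_\mu(t)-1+J_\mu(t)\big)+O\big(e^{-t\mu}M_\mu(t)^2\big). \tag{7}$$

The integrand of $J_\mu(t)$ is at most $1$ for $t\le1$, and is uniformly $O(t^2)$ for $t\le1/2$. The last two displays, with $tD\le e^{t(Y-\mu)}$, give (ii).

For (i), fix $\mu$ and $t=\kappa\varepsilon$, and vary the connectivity $c'\in(0,c]$. As $c'\to0$, $M_\mu(t)\to1$. If $M_\mu(t)$ reached $1/\lambda(c)$ at some $c'$, then (7) would give $-\ln\lambda\le\varepsilon+O(\kappa\varepsilon^2)$. For small $\kappa$ this contradicts $-\ln\lambda\ge\varepsilon+\varepsilon^2/2$. ∎

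For fixed $c<e$, Lemma 5 and (6) show that $Z\to z$ in law as $\mu\to\infty$. By Fatou's lemma, $M(\kappa\varepsilon)\le1/\lambda$. In particular $\theta>0$. Using also (1),

$$\varepsilon\,\mathbb Ez^2=2\lambda C,\qquad \mathbb Ez^4\lesssim\lambda^{-1}\varepsilon^{-3}. \tag{8}$$

### 4.3 The tail exponent

**Lemma 6.** *For $c<e$, the exponent $\theta$ is finite, and*

$$\lambda M(\theta)=1,\qquad\lambda J(\theta)=\lambda-1-\ln\lambda. \tag{9}$$

*We have $\theta\ge1$ exactly when $c\le c_*$, and $\theta$ has the properties listed in Theorem 2(b). For fixed $c$ and $0<t<\min(\theta,1)$, we have $q=O(e^{-t\mu})$.*

*Proof.* The factor $1-e^{-tg(-z)}$ decays like $e^{-z}$, so $J$ is analytic for $0<\operatorname{Re}t<\theta+1$. It is strictly increasing on $[0,\theta+1)$. By (2), the function $T=\lambda M$ satisfies

$$Te^{-T}=\lambda e^{\lambda(J-1)}. \tag{10}$$

On $[0,\theta)$ both $T$ and the right side increase strictly, so $T<1$ there. Since $z$ is not identically zero, this forces $\theta<\infty$ and $T(\theta)\le1$.

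If $T(\theta)<1$, the implicit function theorem would continue $M$ analytically past $\theta$. This is impossible, since the Laplace transform of a positive measure is singular at its abscissa of convergence. This proves (9).

By symmetry, $J(1)=\mathbb E\sigma(z)=1/2$. Thus $\theta\ge1$ if and only if $\lambda-1-\ln\lambda\ge\lambda/2$, that is, $\lambda\le\lambda_*$. Equality holds at $\lambda_*$.

By Lemma 1, $J$ is jointly continuous in $t\in[0,1]$ and $\lambda\in(0,1]$. Moreover $J(t)=C(\lambda)t^2+O(t^3)$ uniformly. So (9) gives the continuity of $\theta$ on $[c_*,e)$, and $\theta\sim\varepsilon/\gamma$.

The variable $\mathcal T\zeta$ is a sum of Poisson($2\lambda$) many terms $\pm g(\zeta_i)$ with fair signs. As $g$ is convex and positive, $\mathcal T\zeta$ increases in convex order with $\zeta$ and with $\lambda$. Iterating from $\zeta=0$ shows that $M(t)$ is nondecreasing in $\lambda$. By the first equation in (9), $\theta$ is strictly decreasing.

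Finally, fix $t<\min(\theta,1)$, and suppose that $\lambda M_\mu(t)\ge1$ for arbitrarily large $\mu$. By Lemma 5(i), $\lambda M_\mu(t')=1$ for some $t'\in[\kappa\varepsilon,t]$. Then (7) gives

$$\lambda-1-\ln\lambda\le\lambda J_\mu(t)+o(1)=\lambda J(t)+o(1),$$

contrary to (9). So Lemma 5(ii) applies at $t$ for all large $\mu$. ∎

## 5 Connectivities below $e$

### 5.1 The leading correction to the pressure

Fix $c<e$ and $t$ with $\frac12\min(\theta,1)<t<\min(\theta,1)$. Let

$$\Pi'=W\operatorname{law}g(\mu-S)+\lambda\operatorname{law}g(z).$$

By (6) and Lemma 6, $\|\Pi'-\Pi\|=O(e^{-t\mu})$. We first show that this error enters the pressure only quadratically.

Put $\Pi_r=\Pi+r(\Pi'-\Pi)$ and $\widehat\Pi_r=c\operatorname{law}g(\mu-\mathrm{CP}(\Pi_r))$. Differentiating in the Poisson intensity gives

$$\frac d{dr}\mathcal B(\Pi_r)=\iint b\;d(\Pi_r-\widehat\Pi_r)\,d(\Pi'-\Pi).$$

Since $\widehat\Pi_0=\Pi$, we have $\|\Pi_r-\widehat\Pi_r\|\le(1+c)\|\Pi'-\Pi\|$. The kernel $b$ vanishes on the axes, and $0\le\partial_x\partial_{x'}b\le1$. Two integrations by parts give

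$$cp=\mathcal B(\Pi')+O(e^{-2t\mu}).$$

To evaluate $\mathcal B(\Pi')$, let $a,a_1,a_2$ be independent copies of $e^{-S}$. Put $\eta=e^{-\mu}$ and $\ell(x)=\ln(1+\eta x)$. Split the first term of (4) according to the number $k$ of points drawn from the first summand of $\Pi'$. The weights are $W^{k+1}/k!$. Up to constants independent of $\mu$, the contributions are as follows.

- The term $k=0$ gives $W\mu+W\,\mathbb E\ell(1/a)$.
- The term $k=1$, together with the double integral over the first summand, gives $\frac\lambda2\mu+\frac\lambda2\mathbb E\ell\big(\frac1{a+a_1}\big)$.
- The term $k=2$ gives $\frac{W\lambda}2\mathbb E\big[\ell\big(\frac{a+a_1+a_2+\eta}{a_1a_2}\big)-2\ell(1/a)\big]$.
- The two mixed double integrals give $W\lambda\,\mathbb E\big[\ell(1/a)-\ell\big(\frac{a+a_1}{a_1a_2}\big)\big]$.

Since $\ln(1+x)\le x^t/t$ and $\mathbb Ea^{-t}<\infty$, the terms $k\ge3$ contribute $O(\eta^{2t})$. Dropping $\eta$ from the numerator in the term $k=2$ costs the same order. As $\Delta\to0$, we conclude that

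$$c\Delta=WH+\frac\lambda2\,\mathbb E\ell\Big(\frac1{a+a_1}\Big)+O(\eta^{2t}), \tag{11}$$

where

$$H=\mathbb E\Big[\ell\Big(\frac1a\Big)-\lambda\,\ell\Big(\frac{a+a_1}{a_1a_2}\Big)+\frac\lambda2\,\ell\Big(\frac{a+a_1+a_2}{a_1a_2}\Big)\Big].$$

Write $P(s)=\mathbb Ea^{-s}$ and $Q(s)=\mathbb Ea^s$, so that $T=\lambda PQ$.

### 5.2 Proof of Theorem 2(a)

Here $\theta\ge1$. By (9) and (10), $T(1)=\tau$ and $P(1)=e^{\lambda M(1)}=e^\tau$. This includes the endpoint $c=c_*$.

Since $\ell(x)/\eta\uparrow x$, monotone convergence in each term gives

$$H/\eta\to P(1)-\tfrac\lambda2Q(1)P(1)^2=e^\tau(1-\tau/2).$$

The second term of (11) is treated in the same way. So $\Delta$ has the asymptotics stated for $\delta$.

The convex functions $u\mapsto\Delta(\mu+u)/\Delta(\mu)$ converge to $e^{-u}$. Their derivatives therefore converge too, and $\delta\sim\Delta$. ∎

### 5.3 Proof of Theorem 2(b)

Now $\theta<1$. Since $a+a_1\ge\sqrt{aa_1}$, the second term of (11) is $O(\eta^{\min(1,2\theta)})$ and can be neglected. Mellin inversion of $\ln(1+x)$ gives

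$$H=\frac1{2\pi i}\int_{\operatorname{Re}s=t}\frac{\pi e^{-s\mu}}{s\sin\pi s}\,G(s)\,ds,\qquad G=\frac{T-T^2/2}{\lambda Q}+\frac\lambda2R, \tag{12}$$

where

$$R(s)=\mathbb E\,\frac{(a+a_1+a_2)^s-(a+a_1)^s-(a+a_2)^s+a^s}{(a_1a_2)^s}.$$

The numerator equals $s(s-1)\int_0^{a_1}\!\int_0^{a_2}(a+x+x')^{s-2}\,dx'\,dx$. For $0<\operatorname{Re}s<1$ it is therefore $O\big(|s(s-1)|(a_1a_2)^{\operatorname{Re}s/2}\big)$, locally uniformly in $\operatorname{Re}s$. Hence $R$ is analytic for $0<\operatorname{Re}s<\min(1,2\theta)$, with polynomial growth on vertical lines. The same holds for $J$, and for $1/Q$, since $|Q|\ge e^{-2\lambda}$.

As $|T|\le1$, we may move the contour to $s=\theta+iy$. Then

$$H=\frac{e^{-\theta\mu}}{2\pi}\int e^{-iy\mu}F(y)\,dy,\qquad F(y)=\frac{\pi G(s)}{s\sin\pi s}.$$

*Away from $y=0$.* By (9),

$$\operatorname{Re}(1-T)=\lambda\,\mathbb E[e^{\theta z}(1-\cos yz)].$$

The law of $z$ has atoms at $0$, at $g(0)=\ln2$ and at $g(\ln2)=\ln3$. Let $k,l$ be the integers nearest to $y\ln2/2\pi$ and $y\ln3/2\pi$. If $k\ne0$, then $|k\ln3-l\ln2|\ge3^{-|k|}/2$, so one of the two rounding errors is at least of order $3^{-|k|}$.

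It follows that $|1-T|\gtrsim e^{-|y|/4}$ outside any fixed neighbourhood of $0$. By (10), $T'=\lambda J'T/(1-T)$. The first three derivatives of $T$ are thus bounded by a polynomial times $e^{5|y|/4}$. The factor $1/\sin\pi s$ makes the first three derivatives of $F$ integrable in this region.

*Near $y=0$.* Put $w=1-T$ and $\xi=\lambda(J(\theta)-J(s))$. Equation (10) becomes $-\ln(1-w)-w=\xi$. So $w=\sqrt{2\xi}+\cdots$ is a convergent power series in $\sqrt\xi$, and

$$T-\tfrac12T^2=\tfrac12-\xi+\tfrac13(2\xi)^{3/2}+\cdots .$$

The square root has cancelled, as it does in the enumeration of unrooted trees [12]. Hence $F=F_0+(-iy)^{3/2}F_1$ near $0$, with $F_0,F_1$ smooth and

$$F_1(0)=\frac{\pi\,(2\lambda J'(\theta))^{3/2}P(\theta)}{3\theta\sin\pi\theta}.$$

Subtract from $F$ the function $F_1(0)(-iy)^{3/2}$ times a smooth cutoff. The remainder has three integrable derivatives, so it contributes $O(\mu^{-3})$ to $e^{\theta\mu}H$. The subtracted term contributes $(1+o(1))F_1(0)\frac3{4\sqrt\pi}\mu^{-5/2}$.

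By (11), $\Delta\sim WH/c$. Convexity, used as in Section 5.2, gives $\delta\sim\theta\Delta$, which is the stated formula. ∎

## 6 The critical connectivity

At $c=e$ the bounds involving $1/\varepsilon$ in (6) are of no use. We instead compute $\partial_c(c\Delta)$ and integrate up to $e$. The main point is that the effects of $D$ and $\Gamma$ cancel in the Fourier modes of period $\mu$.

In Sections 6.1 and 6.2, $\mu$ is large and all estimates are uniform in

$$0\le\varepsilon\le\varepsilon_0:=\mu^{-1}(\ln\mu)^4 .$$

The symbol $\tilde O$ hides powers of $\ln\mu$. Put

$$m=1+\mathbb EY,\qquad\omega=m^3/\mu+\varepsilon m^2 .$$

The cancellation is expressed by the following lemma, proved in Appendix C.

**Lemma 7.** *In this range of $\varepsilon$, we have $q\lesssim m^2/\mu$. If $\varphi(0)=0$ and $|\varphi'(x)|\le x$ for $x\ge0$, then*

$$\mathbb E\varphi(D)=\int\varphi\,d\Gamma+O(\omega).$$

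### 6.1 Two approximate identities

Put $D'=\mu-V=g(\mu-Y)$. Then $DD'\lesssim e^{-|Y-\mu|/2}$. Also

$$0\le g(Z)-g(V_1-Y)=\ln\Big(1+\frac{e^{-\mu}}{e^{-\mu}+e^{-Y}+e^{-Y_1}}\Big)\le\sigma(\min(Y,Y_1)-\mu).$$

Since $\mathbb P(Y>\mu/2)\le2m/\mu$, it follows that

$$\mathbb E[DD']\lesssim m/\mu,\qquad\mathbb E[g(Z)-g(V_1-Y)]\lesssim m^2/\mu^2. \tag{13}$$

**The variance.** We compute $\operatorname{Var}Y$ in two ways. From $Y=\mathrm{CP}(\Lambda)$, together with (1) and (13),

$$\operatorname{Var}Y=\tfrac\lambda2\mathbb EZ^2+\lambda C_\mu+\int x^2\,d\Gamma+O(\omega).$$

From $Y=V+D$, $VD=\mu D-DD'$ and $m\,\mathbb ED\lesssim\omega$,

$$\operatorname{Var}Y=\tfrac12\mathbb EZ^2+2\mu\,\mathbb ED+\mathbb E[D^2]+O(\omega).$$

Lemma 7 with $\varphi=x^2/2$ now yields

$$\tfrac\varepsilon2\,\mathbb EZ^2+2\mu\,\mathbb ED=\lambda C_\mu+O(\omega). \tag{14}$$

**The characteristic function.** For $y\ge1/\mu$, put

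$$\alpha=\mathbb Ee^{iyY},\qquad\beta=\mathbb Ee^{iyV},\qquad j_\mu=-J_\mu(iy),$$

$$u=1-|\beta|^2=\mathbb E(1-\cos yZ),\qquad v=2\int(1-\cos yx)\,d\Gamma .$$

By (1), $u+j_\mu=2\,\mathbb E(1-\cos yg(Z))$. This is nonnegative and $O(ym)$. Also $|j_\mu|\lesssim y^2$ and $v\lesssim y\min(m,m^2/\mu)$. From (5) and (13),

$$|\alpha|^2=e^{-\lambda(u+j_\mu)-v}+O(ym^2/\mu^2)=e^{-\lambda(u+j_\mu)}-v+O(y^2\omega). \tag{15}$$

Now let $y=y_k:=2\pi k/\mu$ with $k\ge1$ an integer. Then $e^{iyV}=e^{-iyD'}$, so

$$e^{iyV}-e^{iyY}=1-e^{iyD}+O(y^2DD').$$

Moreover $|\beta-\alpha|\le y\,\mathbb ED$ and $|\alpha+\beta-2|\lesssim ym$. Therefore

$$|\beta|^2-|\alpha|^2=2\operatorname{Re}(\beta-\alpha)+O(y^2\omega)=2\,\mathbb E(1-\cos yD)+O(y^2\omega).$$

By Lemma 7 with $\varphi=y^{-2}(1-\cos yx)$, this equals $v+O(y^2\omega)$. It cancels the term $-v$ in (15), leaving

$$1-u=e^{-\lambda(u+j_\mu)}+O(y^2\omega)\qquad(y=y_k). \tag{16}$$

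### 6.2 The size of the errors

We first show that $m\lesssim\ln\mu$. By (14), $\mu\,\mathbb ED\lesssim1+\omega$. Apply Lemma 7 with $\varphi'(x)=\min(x,\mu+1)$. Since $\Gamma$ is supported in $[0,\mu+1]$, this gives $\int x^2d\Gamma\lesssim1+\omega$.

Together with (15) and $|\beta-\alpha|\le y\,\mathbb ED$, these bounds imply

$$1-u=e^{-\lambda u}+O(y^2(1+\omega))\qquad\text{for all }y\ge1/\mu .$$

As $e^{-\lambda u}-1+u\gtrsim u^2$, we get $u(y)\lesssim y\sqrt{1+\omega}$. For $y<1/\mu$, the bound $|Z|\le\mu+1$ gives $u(y)\lesssim y^2\mu^2u(1/\mu)$. Hence

$$\mathbb E|Z|=\frac2\pi\int_0^\infty\frac{u(y)}{y^2}\,dy\lesssim\sqrt{1+\omega}\,\ln\mu .$$

By (5), $\mathbb EY\le\mathbb Eg(Z)+q$, and so

$$m\lesssim\sqrt{1+\omega}\,\ln\mu+m^2/\mu .$$

If $m\le\mu/(\ln\mu)^3$, the right side is $O(\ln\mu)+o(m)$, which forces $m\lesssim\ln\mu$. At $\varepsilon=\varepsilon_0$, Lemma 5 gives $m\lesssim\mu/(\ln\mu)^4$. Since $m$ is continuous in $c$, it cannot cross the excluded interval. Throughout our range, therefore,

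$$m\lesssim\ln\mu,\qquad q,\ \omega=\tilde O(1/\mu).$$

Next, (6) gives $\|Z-\mathcal T^nZ\|\le4nq$. Take $n=\lceil\mu^{3/4}\rceil$ in Lemma 1. Then

$$\mathbb Ef(Z)-\mathbb Ef(z)=\tilde O(\mu^{-1/4})\qquad\text{whenever }|f'(x)|\lesssim(1+x^2)^{-1}. \tag{17}$$

This applies to $g(x)g(-x)$ and to $g(-|x|)$. It also applies, uniformly in $y$, to $y^{-2}$ times the integrand of $J(iy)$.

Put $j=-J(iy)$ and $u_\infty=1-M(iy)\in[0,1]$. By (2), $j\ge0$, and $u_\infty$ is a zero of

$$\Psi(x)=x-1+e^{-\lambda(x+j)}.$$

On $[0,1]$ we have $\Psi'(x)\gtrsim x$. By (16) and (17), $\Psi(u)=\tilde O(y^2\mu^{-1/4})$ at $y=y_k$. Consequently

$$|u(y_k)-u_\infty(y_k)|=\tilde O(y_k\mu^{-1/8}).$$

Let $\langle x\rangle$ be the $\mu$-periodic function that equals $|x|-x^2/\mu$ on $[-\mu,\mu]$. Its Fourier series is

$$\langle x\rangle=\frac4\mu\sum_{k\ge1}\frac{1-\cos y_kx}{y_k^2}.$$

Using the last estimate for $y_k\le\mu^{1/8}$, and $|u-u_\infty|\le1$ otherwise, we obtain

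$$\mathbb E\langle Z\rangle=\mathbb E\langle z\rangle+\tilde O(\mu^{-1/8}). \tag{18}$$

### 6.3 Proof of Theorem 3

We have $c\,\mathbb Eg(h)=W(\mu-\mathbb EV)+\mathbb EY$ and $\partial_c(c\nu_\infty)=W/c$. So (3) gives

$$c\,\partial_c\big[c(p-\mu\nu_\infty)\big]=(1-W)\,\mathbb EV+\mathbb ED .$$

For $c<e$, subtract a term independent of $\mu$ and set

$$I(c,\mu)=(1-W)(\mathbb EV-\mathbb ES)+\mathbb ED .$$

If $\varepsilon_0\le\varepsilon\le1/2$, then Lemma 5 and (6) give $I=O(\mu^{-3})$ uniformly.

Suppose that $0<\varepsilon\le\varepsilon_0$. By (5) and (13), $\mathbb EV=\lambda\mathbb Eg(Z)+\tilde O(1/\mu)$, while $\mathbb ES=\lambda\mathbb Eg(z)$. Writing $g(x)=x^++g(-|x|)$ and using (17), we find

$$\mathbb EV-\mathbb ES=\tfrac\lambda2\big(\mathbb E|Z|-\mathbb E|z|\big)+\tilde O(\mu^{-1/4}).$$

Equations (14), (17) and (8) give

$$\mathbb ED=\frac\varepsilon{4\mu}\big(\mathbb Ez^2-\mathbb EZ^2\big)+\tilde O(\mu^{-5/4}).$$

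Now $1-W=\varepsilon/2+O(\varepsilon^2)$, $\mathbb E|z|\lesssim\varepsilon^{-1/2}$ and $|Z|\le\mu+e^{-\mu}$. Up to negligible errors, $Z$ therefore enters $I$ only through $\mathbb E\langle Z\rangle$. By (18),

$$I=\frac\varepsilon4\,\mathbb E\Big[\langle z\rangle-|z|+\frac{z^2}\mu\Big]+\tilde O(\mu^{-9/8})=\varepsilon\sum_{n\ge1}\mathbb E(z-n\mu)^++\tilde O(\mu^{-9/8}). \tag{19}$$

The second equality uses $\langle x\rangle-|x|+x^2/\mu=2\sum_{n\ge1}(|x|-n\mu)^+$.

By (8), the main term of (19) is $O(1/\mu)$. So $I\to0$ uniformly in $0<\varepsilon\le1/2$. Let $c_1$ be the connectivity with $\varepsilon=1/2$. Integrating in $c$ and subtracting the limit $\mu\to\infty$ gives

$$c\Delta(c,\mu)=c_1\Delta(c_1,\mu)+\int_{c_1}^cI(c',\mu)\,\frac{dc'}{c'}\qquad(c_1\le c\le e).$$

The first term is exponentially small by Section 5. Near $e$ we have $dc/c=-(1+O(\varepsilon))\,d\varepsilon$. Hence

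$$\mu^2c\Delta=o(1)+(1+o(1))\int_{\mu\varepsilon}^{(\ln\mu)^4}r\sum_{n\ge1}\mathbb E(z-n\mu)^+\,dr, \tag{20}$$

where $z$ in the integrand is taken at $\lambda=1-r/\mu$. By the two moment bounds in (8), the integrand is $O(\min(1,r^{-2}))$. We may thus pass to the limit under the integral.

Fix $r>0$. Equation (2) reads $-\ln(1-u_\infty)-\lambda u_\infty=\lambda j$, and $j(y)=C(\lambda)y^2+O(|y|^3)$. Since $C(\lambda)\to\gamma^2/2$,

$$\mu\,u_\infty(y/\mu)\to\sqrt{r^2+\gamma^2y^2}-r=\int_{\mathbb R}(1-\cos yx)\,\frac{rK_1(r|x|/\gamma)}{\pi|x|}\,dx .$$

The last equality is the Lévy–Khintchine formula of the normal inverse Gaussian law [13].

Convergence of infinitely divisible laws implies vague convergence of their Lévy measures away from $0$ [14, Theorem 8.7]. So $\mu\operatorname{law}(z/\mu)$ converges to the measure in this integral. Its fourth moments are bounded by (8), so the convergence extends to the test function $\sum_n(x-n)^+$.

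Insert this in (20) and use $\int_\vartheta^\infty t^2K_1(tx)\,dt=xk_\vartheta(x)$. The same argument applies with $\mu$ replaced by $\mu\chi$, for any fixed $\chi>0$. The result is

$$\mu^2\Delta(c,\mu\chi)\to\frac{\gamma^3}{\pi e}\sum_{n\ge1}\int_{n\chi}^\infty(x-n\chi)\,k_\vartheta(x)\,dx .$$

The left side is convex in $\chi$, so its derivative at $\chi=1$ converges to that of the right side. This is Theorem 3.

For $\vartheta=0$, the sum in Theorem 3 is $\sum_n2/(3n^2)=\pi^2/9$, which gives Theorem 2(c). ∎

## 7 Conclusion and outlook

The close-packing density is analytic for $0<c<e$, but the approach to it changes character at $c_*$. There the expansion in the inverse activity $e^{-\mu}$ fails at its first correction. Beyond $c_*$, the rate is set by the tail of the non-backbone field distribution. At $c=e$, this distribution enters only through the number $\gamma$.

We have no closed form for $\gamma$, and our proofs say nothing about $c>e$. They also take $N\to\infty$ first. In the opposite order of limits, one can ask for the number of covers with exactly one vertex more than the minimum. Theorem 2 suggests that its ratio to the number of minimal covers changes at $c_*$ from order $N$ to $N^{1/\theta+o(1)}$. We have not proved this.

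## Appendix A. Proof of Proposition 4

We show that the influence of the boundary decays, and then pass from the tree to the graph as in [11].

Cut the tree at depth $n$. Let every vertex at that depth send the value $x\in[0,g(\mu)]$ in place of $g(h)$, and mark it independently with probability $W/c$. Since $e^{-W}=W/c$, every vertex is then marked with this probability.

Let $(H_j,k_j)$ be the field and the number of marked children of a vertex $j$ levels above the cut, sampled independently for different $j$. Let $X_n(x)$ be the value of $g(h)$ at the root. The chain rule and the Mecke formula for Poisson processes give

$$\mathbb E|X_n'(x)|=c^n\,\mathbb E\prod_{j=1}^n\sigma(H_j-x_{j-1}),\qquad x_0=x,\quad x_j=g(H_j-x_{j-1}).$$

The product equals $e^{-x}\prod_je^{H_j}/(\Xi_{n-1}\Xi_n)$, where $\Xi_j$ is the partition function of a path with activities $e^{H_1-x},e^{H_2},\dots,e^{H_j}$. Setting $x_0=0$ and reversing the path change this expression by at most a factor depending on $\mu$. So $\mathbb E|X_n'(x)|$ is at most a constant times $(L_n\cdots L_11)(0)$, where

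$$(L_jf)(y)=c\,\mathbb E\big[\sigma(H_j-y)\,f(g(H_j-y))\big],\qquad y\in[0,g(\mu)].$$

Use the test functions $f_j(y)=c\,\mathbb E[\sigma(H_j-y);\,k_j=0]$. They are at most $1$ and are bounded below by a positive constant. The identity

$$\sigma(h)\,\sigma(h'-g(h))=\sigma(h)-\sigma(h-g(h')),$$

together with the Mecke formula for the marked children, gives

$$(L_{j+1}f_j)(y)=c\,\mathbb E\big[(W-k_{j+1})\,\sigma(H_{j+1}-y)\big].$$

Because $W\le1$, the event $k_{j+1}=0$ contributes at most $f_{j+1}(y)$, and all other contributions are nonpositive. The event of exactly two children, both marked, contributes at most $-\frac12c\lambda e^{-c}\sigma(\mu-3g(\mu))$.

Hence $L_{j+1}f_j\le\varrho f_{j+1}$ for some $\varrho=\varrho(c,\mu)<1$. Integrating over $x$ shows that $\mathbb E|X_n(g(\mu))-X_n(0)|\to0$. By monotonicity, these two boundary conditions enclose all others, so the tree determines the fields.

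The marks are also determined, since the iterates of $x\mapsto e^{-cx}$ converge to $W/c$ for $c\le e$ [2]. The recursion for fields and marks thus has a unique invariant law. Compactness gives its continuity in $(c,\mu)$.

In $G_{N,c/N}$, condition on the configuration outside large neighbourhoods of one or two typical vertices. The preceding estimate shows that their occupations are asymptotically independent, with probabilities distributed as independent copies of $\sigma(h)$. In particular the mean density tends to $\mathbb E\sigma(h)$.

Adding a vertex divides $\Xi$ by the probability that this vertex is empty. Adding vertices one at a time, at fixed edge probability, gives (3). Adding an edge multiplies $\Xi$ by the probability that its ends are not both occupied, which gives

$$\partial_cp=-\tfrac12\,\mathbb E\,b(g(h),g(h_1)).$$

All these increments of $\ln\Xi$ are bounded by $g(\mu)$, which justifies the limits. Finally, (3) implies $p=\mathbb Eg(h)-c\,\partial_cp$, which is (4). ∎

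## Appendix B. Proof of Lemma 1

The contraction estimate is that of [8, 9]. Under the quantile coupling, $(\zeta,\zeta')$ has the law of $(-\zeta,-\zeta')$. Since

$$|g(x)-g(x')|+|g(-x)-g(-x')|=|x-x'|,$$

we get $\mathbb E|g(\zeta)-g(\zeta')|=\frac12\|\zeta-\zeta'\|$. The estimate follows.

For the uniform bound we use extremal boundary conditions, as in [8], but compare them by Fourier analysis. Extend $\mathcal T$ to laws on $(-\infty,\infty]$ by

$$\mathcal T\zeta=\sum_{i\le n_+}g(\zeta_i)-\sum_{i\le n_-}g(-\zeta_i'),$$

where $n_\pm$ are Poisson($\lambda$) and all variables are independent. This map is stochastically increasing and commutes with reflection.

Let $z_n=\mathcal T^n(+\infty)$. For every real $\zeta$, we have $-z_n\le\mathcal T^n\zeta\le z_n$ stochastically. The probabilities $\pi_n=\mathbb P(z_n=\infty)$ satisfy $\pi_{n+1}\le1-e^{-\pi_n}$, so $\pi_n\le2/(n+2)$.

Put $\phi_n(y)=\mathbb E[e^{iyz_n};z_n<\infty]$. The calculation behind (2) gives $\phi_0=0$ and

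$$\phi_{n+1}=\exp\Big\{\lambda\Big(\phi_n-1-4\,\mathbb E\Big[\sin\tfrac{yg(z_n)}2\,\sin\tfrac{yg(-z_n)}2\;e^{iyz_n/2};\,z_n<\infty\Big]\Big)\Big\}.$$

The function $|x|g(x)g(-x)$ is bounded, so the last expectation has imaginary part $O(|y|^3)$. Since $|\phi_{n+1}|\le1$ and $\lambda\le1$, induction gives $|\operatorname{Im}\phi_n(y)|\lesssim n|y|^3$.

The finite part of $z_n$ is integrable, by induction. Using $\arctan rx=\int_0^\infty e^{-y/r}\sin(yx)\,dy/y$, we obtain

$$\mathbb E\arctan(rz_n)\lesssim n^{-1}+nr^3 .$$

For $r\le1$, the function $r^{-1}\arctan rx-\arctan x$ is odd and nondecreasing. Its mean under $z_n$ is therefore nonnegative. The choice $r=n^{-2/3}$ gives

$$0\le\mathbb E\arctan z_n\lesssim n^{-1/3}.$$

The laws of $z_n$ decrease to a limit $z$, which is finite because $\pi_n\to0$, and which is a fixed point. It dominates $-z$ and has $\mathbb E\arctan z=0$, so it is symmetric. For $f$ as in the lemma,

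$$|\mathbb Ef(\mathcal T^n\zeta)-\mathbb Ef(z)|\le\int\frac{\mathbb P(z_n>x)-\mathbb P(-z_n>x)}{1+x^2}\,dx=2\,\mathbb E\arctan z_n .$$

This proves the rate and uniqueness. Continuity in $\lambda$ follows because the convergence is uniform. ∎

## Appendix C. Proof of Lemma 7

For $k=2,3$ and $x_1,\dots,x_k\in[-1,\mu+1]$,

$$g\big(x_1+\dots+x_k-(k-1)\mu\big)\lesssim\mu^{1-k}\prod_j(2+x_j). \tag{21}$$

Indeed, if the argument is below $-\mu/2$, the left side is exponentially small. Otherwise all but the smallest $x_j$ exceed $\mu/5$, and the left side is at most $3+\min_jx_j$. The case $k=2$ gives $\int x\,d\Gamma\lesssim m^2/\mu$.

Let $x_1\ge\dots\ge x_n$ be the Poisson points whose sum is $Y$, and set $x_i=0$ for $i>n$. The same distinction of cases gives

$$D\le g(x_1+nx_2-\mu)\lesssim(n+1)^2(2+x_1)(2+x_2)/\mu. \tag{22}$$

Given $n$, the unordered points are independent with mean $\mathbb EY/(c-W)\le m$. So $\mathbb ED\lesssim m^2/\mu$, which proves the bound on $q$.

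Put $\Phi(x)=\varphi(g(x-\mu))$. Then $|\Phi'(x)|\le g(x-\mu)$ and $|\Phi(x)|\le g(x-\mu)^2$. We compare both sides of the lemma with $A=\mathbb E\Phi(V_1+V_2)$.

*The integral against $\Gamma$.* By (21), the terms $k\ge3$ of (5) contribute $O(\mu\cdot m^3/\mu^2)$. In the term $k=2$, dropping $Y$ costs at most $\mathbb E[Yg(V_1+V_2-\mu)]$. Hence

$$\int\varphi\,d\Gamma=\tfrac12W^3A+O(m^3/\mu).$$

*The overflow.* We have $|\Phi(Y)-\Phi(x_1+x_2)|\le nx_3D$. For every other pair $i<j$,

$$|\Phi(x_i+x_j)|\le g(x_1+x_3-\mu)^2\lesssim(2+x_1)(2+x_3)^2/\mu .$$

If $n\le1$, the last bound also holds for $\Phi(Y)$. By (22),

$$\Big|\Phi(Y)-\sum_{i<j\le n}\Phi(x_i+x_j)\Big|\lesssim\frac{(n+1)^3}\mu\prod_{i\le3}(2+x_i).$$

Taking expectations gives

$$\mathbb E\varphi(D)=\tfrac12\iint\Phi(x+x')\,\Lambda(dx)\Lambda(dx')+O(m^3/\mu).$$

On $[0,\mu+1]^2$, (21) gives $|\Phi(x+x')|\lesssim(x+\mu^{-1})(2+x')$. So the parts of the double integral that involve $\Gamma$ are $O(m^3/\mu)$.

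In the remaining part, $x$ has the form $g(V_1-Y)$. It satisfies $x\le V_1+1$ and $|x-V_1|\le1+Y$, with $Y$ independent of $V_1$. By (21), replacing $x$ by $V_1$ costs $O(m^3/\mu)$, and the same holds for $x'$. Therefore

$$\mathbb E\varphi(D)=\tfrac12W^4A+O(m^3/\mu).$$

Finally, $|A|\lesssim m^2$ by (21), and $W^3-W^4\le\varepsilon$. The two sides differ by $O(\omega)$. ∎
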